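\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oR}{\overline{R}}
\newcommand{\oL}{\overline{L}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Elim}{\mathrm{Elim}}
\newcommand{\Index}{\mathrm{Index}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\mainmatter

\title{How Long Does It Take to Adapt to the Lipschitz Constant?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a stochastic bandit problem on $[0,1]^d$, a player who knows the Lipschitz
constant $L$ of the mean payoff can guarantee a regret of order
$L^{d/(d+2)}T^{(d+1)/(d+2)}$. Bubeck, Stoltz and Yu obtained this order without
knowing $L$, after a burn-in period, when the Hessians are bounded by an unknown
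$M$. We determine the optimal burn-in time up to constant factors, through a new
strategy and a matching lower bound. With no prior information on $L$, it is
$M^{d+3}/L^{d+5}$ when $M\geq\max\{L,L^3\}$. We also find it for steeper payoffs
and when a lower bound on $L$ is known. For $L\geq1$, the exponent of $M/L$ in the
theorem of Bubeck, Stoltz and Yu drops from more than $d+3+1/(d+1)$ to
$d+3/2-1/(d+2)$, which is best possible, and the leading constant $9$ can be
replaced by any positive number.
\end{abstract}

\section{Introduction}

A continuum-armed bandit player repeatedly selects a point of $[0,1]^d$ and earns
a noisy evaluation of an unknown function $f$. Her regret is what she loses, over
$T$ rounds, by not always selecting a maximizer. When $f$ is $L$--Lipschitz and
$L$ is known, the minimax regret is of order
\[
V(T,L)=L^{d/(d+2)}\,T^{(d+1)/(d+2)}
\]
for large $T$; see \cite{Kle04,BMSS11,BSY11}. It is attained on a grid whose mesh
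depends on $L$.
\smallskip

\noindent\textbf{Adapting to the Lipschitz constant.}
Bubeck, Stoltz and Yu \cite{BSY11} proposed to estimate $L$ first. If $L$ is the
exact Lipschitz constant of $f$ and $M$ bounds its Hessians, both being unknown,
their main theorem bounds the regret by
\begin{equation}\label{eq:bsy}
\max\Bigl\{(1+8M/L)^{1/\alpha},\ \bigl(9+o(1)\bigr)V(T,L)\Bigr\},
\qquad\mbox{where}\quad \frac1\alpha>d+3+\frac1{d+1}\,.
\end{equation}
The order $V(T,L)$ is thus reached once $T$ exceeds a \emph{burn-in time}. They
left open whether the dependence on $M$ is only due to their analysis. Their
estimator remains in use, most recently for multiplayer bandits \cite{PZC26}.
\smallskip

\noindent\textbf{What has been learned since.}
Adaptation has a polynomial cost in general. Locatelli and Carpentier \cite{LC18}
proved this for the H\"older exponent, and Krishnamurthy et al.\ \cite{KLSZ20} for
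the Lipschitz constant. Strategies that are Pareto optimal up to logarithmic
factors appear in \cite{KLSZ20} and in the work of Hadiji \cite{Had19}; see
\cite{LWS21} for smoother functions. Adaptation to the exponent becomes possible
under self-similarity assumptions \cite{GMW22,CP22}.

The closest result is Hadiji's. His strategy takes a regret budget as an input.
Write $\rho=M/L$ and suppose that $L\geq L_0$ for a known $L_0$. With the budget
$V(T,L_0)$, his bound for the H\"older exponent $2$ gives the order $V(T,L)$, up to
logarithmic factors, once $T\geq\rho^{d+2}/L_0^2$. This burn-in time blows up as
$L_0\to0$, and does not reflect that a large $L$ is easy to detect. The reason is
that the Pareto frontiers above concern nested classes, defined by upper bounds on
the smoothness constants. The classes of \cite{BSY11} prescribe $L$ exactly, so the
budget itself can be learned.
\smallskip

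\noindent\textbf{Our contributions.}
Let $\rho\geq1$ and $S=\rho^{d+2}/L^2$. Let $L_0\in[0,1]$ be a known lower bound on
$L$; the value $L_0=0$ is allowed. We show that the optimal burn-in time is
\begin{equation}\label{eq:T0}
T_0=\min\left\{\rho S,\quad \frac{\rho^{d+2}}{L_0^2},\quad
\Bigl(S\ln\bigl(e+L^2/\rho\bigr)\Bigr)^{(d+2)/(d+1)}\right\}.
\end{equation}
For any $\eta>0$, our strategy has regret at most $\eta V(T,L)$ once $T$ exceeds a
constant multiple of $T_0$ (Theorem~\ref{th:main}). No strategy that has the
minimax order when $M/L$ is bounded can improve on $T_0$ by more than a constant
factor (Theorem~\ref{th:LB}). In particular, the logarithm in \eqref{eq:T0} is
necessary. For $L\geq 1$, the best exponent in \eqref{eq:bsy} is exactly
$d+3/2-1/(d+2)$ (Corollary~\ref{cor:exp}); for $d=1$ this is $13/6$, against more
than $9/2$.

Only the middle term of \eqref{eq:T0} was within reach of \cite{Had19}. For
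example, if $d=1$, $L_0=1$ and $M$ is of order $L^2$, the burn-in time exceeds
$L^{9/2}$ in \cite{BSY11}, is $L^3$ by \cite{Had19}, and is $(L\ln L)^{3/2}$ here.
Our analysis also covers regret targets smaller than $V$ (Remark~\ref{rk:fast}).
\smallskip

\noindent\textbf{Links with earlier techniques.}
The two-phase scheme and the slopes between bins come from \cite{BSY11}. Our second
phase combines the shifted indices of Lattimore's unbalanced MOSS \cite{Lat15} with
Hadiji's idea of using the finest grids at the lowest precision. Our first phase
relies on a variant of median elimination \cite{EMM06}. The new ingredient is a
multiscale search for a \emph{lower} confidence bound on $L$, which lasts only as
long as $f$ looks flat enough to make exploration cheap. The lower bound hides a
peak on a plateau, as in \cite{LC18,Had19}. It also hides the steepest part of $f$
in a second region, at another scale and another depth.
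\smallskip

\noindent\textbf{Outline.}
Section~\ref{sec:set} fixes the model, states the lower bound and treats the case
of a given budget. Section~\ref{sec:main} shows how to learn the budget and proves
the main theorem. The lower bound is proved in the appendix.

\section{Setting and notation}\label{sec:set}

An environment assigns to each arm $x\in[0,1]^d$ a distribution on $[0,1]$ with
mean $f(x)$. In round $t$, the player picks $I_t$, possibly at random, and observes
a fresh draw from the distribution of $I_t$. With $f^\star=\max f$, the regret is
\[
\oR_T=\E\sum_{t=1}^T\bigl(f^\star-f(I_t)\bigr).
\]
As in \cite{BSY11}, the class $\cF_{L,M}$ consists of the environments such that
\begin{itemize}
\item the \emph{smallest} Lipschitz constant of $f$ for $\|\cdot\|_\infty$ equals
$L>0$;
\item $f$ is twice differentiable and $|y^{\top}H_f(x)\,y|\leq M\|y\|_\infty^2$ for
all arms $x$ and all $y\in\R^d$.
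\end{itemize}
These classes increase with $M$, so we assume $M\geq L$ throughout. We set
\[
\rho=\frac ML\,,\qquad S=\frac{\rho^{d+2}}{L^2}\,,\qquad \theta=\frac d{d+2}\,,
\qquad m_\ell=(T\ell^2)^{1/(d+2)},
\]
so that $V(T,\ell)=T\ell/m_\ell=(T m_\ell^d)^{1/2}$. The oscillation
$D=\max f-\min f$ satisfies $0<D\leq\min\{1,L\}$, and $\oR_T\leq TD$ for every
strategy. The precision that a regret budget $b$ will buy is
\[
\eps(b)=\min\Bigl\{(L^d/b)^{1/(d+1)},\ (M^d/b^2)^{1/(d+2)}\Bigr\}.
\]
The function $\eps(b)$ is nonincreasing and $b\,\eps(b)$ is nondecreasing. A direct
computation gives, with $V=V(T,L)$,
\begin{equation}\label{eq:eps}
T\eps(b)=V\min\left\{\Bigl(\frac Vb\Bigr)^{1/(d+1)},\
\Bigl(\frac{\rho}{(b^2/T)^{1/d}}\Bigr)^{\theta}\right\}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $d$ and may
change from line to line. We do not optimize them.

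\subsection{A lower bound on the burn-in time}

\begin{theorem}\label{th:LB}
There is a constant $\rho_0\geq1$, depending only on $d$, and for each $A\geq1$ a
constant $C_A$, depending only on $d$ and $A$, such that the following holds. Let
$L_0\in[0,1]$, $L\geq C_AL_0$, $M\geq C_A\max\{L,L^2\}$ and
\[
C_A\max\{L^{-2},L^d\}\leq T\leq T_0/C_A\,.
\]
Every strategy such that
\begin{equation}\label{eq:easy}
\sup_{\cF_{\ell,\rho_0\ell}}\oR_T\leq A\,V(T,\ell)
\qquad\mbox{for all positive }\ell\in[L_0,1]
\end{equation}
satisfies $\ \sup_{\cF_{L,M}}\oR_T>A\,V(T,L)$.
\end{theorem}

The range of horizons is never empty, since
$T_0\geq S\geq C_A^{d+2}\max\{L^{-2},L^d\}$. Below this range, the trivial bound
$T\min\{1,L\}$ is already $O(V(T,L))$. Some condition like $M\geq C_AL^2$ is
unavoidable: we will see that $\cF_{L,M}$ is empty if $L^2>64M$.

Any strategy with burn-in time $O(T_0)$ satisfies \eqref{eq:easy} for some $A$.
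Indeed, on $\cF_{\ell,\rho_0\ell}$ the quantity $m_\ell$ is bounded before the
burn-in time, and $\oR_T\leq T\ell=m_\ell V(T,\ell)$. So $T_0$ cannot be lowered on
the hard classes without being raised on the easiest ones.

\subsection{How to play when a regret budget is given}

For a real $K\geq1$, we define a random grid $G(K)$. Let
$m=\lceil K^{1/d}\rceil$ and cut $[-1,2]^d$ into $(3m)^d\leq6^dK$ cubes of side
$1/m$. Draw one uniform point in each cube and clip its coordinates to $[0,1]$.
Points are counted with multiplicity. If $\mu$ is the law of a clipped uniform
point of $[-1,2]^d$, then for all measurable $g\geq0$,
\begin{equation}\label{eq:mu}
\E\sum_{x\in G(K)}g(x)\leq6^dK\int g\,\mathrm{d}\mu\,.
\end{equation}

\begin{lemma}\label{lm:grid}
If $f\in\cF_{L,M}$, $u\geq\eps(b)$ and $bu\geq1$, then $G(bu)$ contains a point
where $f\geq\max f-u$ and a point where $f\leq\min f+u$.
\end{lemma}

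\begin{proof}
Let $x^\star$ be a maximizer or a minimizer of $f$. Thanks to the clipping, some
grid point $x$ with $\|x-x^\star\|_\infty\leq1/m$ agrees with $x^\star$ on every
coordinate where $x_i^\star\in\{0,1\}$. The other partial derivatives vanish at
$x^\star$, so $\nabla f(x^\star)\cdot(x-x^\star)=0$. Hence
$|f(x)-f(x^\star)|\leq\min\{L/m,M/m^2\}$. This is at most $u$ because $m^d\geq bu$
and $u\geq\eps(b)$. \qed
\end{proof}

The strategy $\Index(b)$ draws a grid $G(bu)$ for each $u\in\{1,1/2,1/4,\ldots\}$
with $bu\geq1$. Every point $x_i$ of this grid is an arm of \emph{precision} $u$.
After $s\geq1$ pulls with empirical mean $\widehat f_{i,s}$, its index is
\[
U_i(s)=\widehat f_{i,s}+u\,(su^2)^{-2/3}-u\,,
\]
and $U_i(0)=+\infty$. In each round, an arm of largest index is pulled.

The next bound has the form obtained in \cite{Had19}. We prove the version we
need, which has no logarithmic factor and allows maximizers on the boundary.

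\begin{lemma}\label{lm:index}
For $b\geq\sqrt T$, the regret of $\Index(b)$ on $\cF_{L,M}$ is at most
$C\bigl(b+T\eps(b)\bigr)$.
\end{lemma}

\begin{proof}
We may assume $\eps(b)\leq1$. We first work conditionally on the grids. Let
$u_\star$ be the smallest precision that is at least $\eps(b)$. Then
$Tu_\star\leq2T\eps(b)+2T/b\leq2T\eps(b)+2b$. By Lemma~\ref{lm:grid}, some arm
$\star$ of precision $u_\star$ has mean at least $f^\star-u_\star$. Let
$W=\sup_s\bigl(f^\star-U_\star(s)\bigr)_+$ and $v_r=2^ru_\star^2$. Hoeffding's
maximal inequality on each block $2^r\leq s<2^{r+1}$ gives, for $y\geq0$,
\[
\P\bigl(W>(2+y)u_\star\bigr)
\leq\sum_{r\geq0}\exp\bigl(-v_r(y+v_r^{-2/3})^2\bigr)
\leq\sum_{r\geq0}\exp\bigl(-v_ry^2-v_r^{-1/3}\bigr).
\]
The sum of $v^{-1/2}\exp(-v^{-1/3})$ over $v\in2^{\mathbb Z}$ is finite, so
integrating in $y$ yields $\E W\leq Cu_\star$.

Let $\Delta_i=f^\star-f(x_i)$, and let $n_i$ be the number of $s\geq0$ such that
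$U_i(s)\geq f(x_i)+\Delta_i/2$. A pulled arm has index at least $f^\star-W$, so an
arm with $\Delta_i>2W$ is pulled at most $n_i$ times. The regret is therefore at
most $2T\,\E W+\sum_i\Delta_i\,\E n_i$.

Suppose that arm $i$ has precision $u$. For
$s\geq s_0=8u^{-1/2}(u+\Delta_i)^{-3/2}$, we have
$u(su^2)^{-2/3}\leq(u+\Delta_i)/4$. Such an $s$ is counted in $n_i$ only if
$\widehat f_{i,s}-f(x_i)\geq(u+\Delta_i)/4$. By Hoeffding's inequality,
$\E n_i\leq1+s_0+8(u+\Delta_i)^{-2}\leq Cs_0$. Thus
\[
\Delta_i\,\E n_i\leq\frac Cu\,\phi(\Delta_i/u)\,,\qquad\mbox{where }
\phi(t)=t\,(1+t)^{-3/2}.
\]
We now average over the grids with \eqref{eq:mu}:
\[
\E\sum_i\Delta_in_i\leq Cb\int\sum_u\phi\Bigl(\frac{f^\star-f(x)}u\Bigr)\,
\mathrm{d}\mu(x)\leq Cb\,,
\]
since $\phi(t)\leq\min\{t,t^{-1/2}\}$ and $u$ ranges over powers of $2$. \qed
\end{proof}

\section{Reaching the optimal burn-in time}\label{sec:main}

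Here is an informal account of the term $\rho S$ in \eqref{eq:T0}. While $f$ looks
$\ell$--Lipschitz, a pull seems to cost at most $\ell$, so the player can afford
$V(T,\ell)/\ell=T/m_\ell$ exploratory pulls. By \eqref{eq:eps}, the underestimated
budget $V(T,\ell)$ is harmless if $m_\ell\geq\rho$. Otherwise she has to find the
steep part of $f$. This part may have width $1/\rho$ and height $L/\rho$, and then
takes about $S$ pulls to locate. She succeeds for all harmful values of $\ell$ when
$T/\rho\geq S$.

\subsection{Some preliminary results on slopes and selection}

The \emph{bins of level $j\geq1$} are the $2^{jd}$ dyadic cubes of side $2^{-j}$. A
\emph{pair of level $j$} is an ordered pair of distinct bins of that level that
touch, possibly only at a corner. There are between $2^{jd}$ and $3^d2^{jd}$ such
pairs. To \emph{sample} a pair is to pull a uniform arm in each bin and subtract
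the second reward from the first. The \emph{slope} of the pair is $2^j$ times the
mean of this sample. Let $\oL_j$ be the largest slope at level $j$. For
$f\in\cF_{L,M}$, we have $\oL_j\leq L$ because the two bins are translates at
distance $2^{-j}$. Moreover, $\oL_j\geq L-7M2^{-j}$ for $j\geq2$, by
\cite[Lemma~1]{BSY11}. If $j^\star$ is defined by $16\rho\leq2^{j^\star}<32\rho$,
then
\begin{equation}\label{eq:jstar}
L/2\leq\oL_{j^\star}\leq2^{j^\star}.
\end{equation}
In particular, $L\leq64\rho$ and $S\geq64^{-2}$ whenever $\cF_{L,M}$ is not empty.

Next, consider $K$ items whose samples lie in $[-1,1]$. For an integer $n\geq1$,
the procedure $\Elim(n)$ runs in rounds $r=0,1,\ldots$ until a single item remains.
In round $r$, it draws $4^rn$ fresh samples of each remaining item and keeps the
empirically best eighth of the items, rounded up. The \emph{loss} of a selection is
the best mean before it minus the best mean after it.

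\begin{lemma}\label{lm:select}
Let $\xi>0$.
\begin{enumerate}
\item[(a)] Suppose that each of the $K$ means has an unbiased estimate that is an
average of $n$ independent variables in $[-1,1]$. Different estimates may be
dependent. Keeping the $K'$ largest estimates has a loss above $2\xi/\sqrt n$ with
probability at most $(1+K/K')\,e^{-\xi^2/2}$.
\item[(b)] $\Elim(n)$ uses at most $4Kn$ samples. Its loss exceeds $8\xi/\sqrt n$
with probability at most $18\,e^{-\xi^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the loss exceeds $2\xi/\sqrt n$, then either a fixed best item is
underestimated by at least $\xi/\sqrt n$, or $K'$ items are overestimated by at
least $\xi/\sqrt n$. Each single deviation has probability at most $e^{-\xi^2/2}$.
Markov's inequality, applied to the number of overestimated items, concludes.

(b) If round $r$ takes place, it involves $\lceil K8^{-r}\rceil\leq2K8^{-r}$ items,
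which gives the sample count. Apply (a) to round $r$ with $(r+1)\xi$ in place of
$\xi$. The losses add up to at most $8\xi/\sqrt n$, except with probability
$9\sum_{r\geq0}e^{-(r+1)^2\xi^2/2}$. This is at most $18e^{-\xi^2/2}$ if
$e^{-\xi^2/2}\leq1/2$, and the claim is trivial otherwise. \qed
\end{proof}

\subsection{A strategy that learns its budget}

A \emph{target} is a function $B:(0,\infty)\to[\sqrt T,\infty)$ such that
\[
B(\ell)\leq B(\ell')\leq(\ell'/\ell)^\theta B(\ell)\qquad\mbox{for all }
\ell\leq\ell'.
\]
The value $B(\ell)$ is the regret we aim for when the Lipschitz constant is $\ell$.
We write
\[
m_B(\ell)=\bigl(B(\ell)^2/T\bigr)^{1/d}\qquad\mbox{and}\qquad
\Lambda(\ell)=1+\ln^2\bigl(\rho/m_B(\ell)\bigr).
\]
Figure~\ref{fig:strat} defines the strategy, which uses neither $L$ nor $M$. The
weights $\pi_j$ favor the scale $m_B(\ell)$, at which, by \eqref{eq:eps}, an
undetected slope starts to do harm.

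\begin{figure}[t]
\rule{\linewidth}{.5pt}
{\small
\emph{Parameters}: the horizon $T$ and a target $B$. Play stops after round $T$.
\medskip

\emph{First phase}: for $k=0,\ldots,k_T=\lfloor\log_2\sqrt T\rfloor$, run the
following \emph{stage} on fresh samples, with $\ell=\ell_k=2^{-k}$ and
$N=N_k=B(\ell_k)/\ell_k$.
\begin{enumerate}
\item Draw $G(N\ell^2)$. Run $\Elim(\ell^{-2})$ on its points, once with the rewards
and once with their opposites. Let $p_0=(x^+,x^-)$ be the two outputs. A sample of
$p_0$ is a reward of $x^+$ minus a reward of $x^-$.
\item Let $J\geq1$ be the smallest integer with $2^{Jd}\geq N$. Pull one uniform
arm in each bin of level $J$. Then, for $j=1,\ldots,J$:
\begin{itemize}
\item use these rewards to rank the pairs of level $j$ by the difference between
the empirical means of their two bins;
\item keep the best $\lceil\pi_j2^{jd}\rceil$ pairs, where
$\pi_j=\bigl(1+|j-\log_2m_B(\ell)|\bigr)^{-2}$;
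\item run $\Elim(2^{(J-j)d})$ on them and call the output $p_j$.
\end{itemize}
\item For $j=0,\ldots,J$, let $Z_j$ be the average of $\lceil N2^{-j/2}\rceil$ fresh
samples of $p_j$. Set
\[
\hL_k=\max_{0\leq j\leq J}\bigl(2^jZ_j-\tau_j-\ell\bigr),\qquad\mbox{where }
\tau_j=\sqrt{2^{j(d+2)}/N}\,.
\]
\item If $\hL_k\geq\ell_k$, end the first phase.
\end{enumerate}

\emph{Second phase}: let $\kappa$ be the last stage run and
$\hL=\max\{\hL_\kappa,\ell_\kappa\}$. Run $\Index\bigl(B(\hL)\bigr)$.
}

\rule{\linewidth}{.5pt}
\caption{\label{fig:strat} The strategy with target $B$.}
\end{figure}

We first study a single stage. It rarely overestimates $L$, it ends the phase when
$f$ oscillates by much more than $\ell_k$, and it finds the order of $L$ when $N_k$
is large compared with $S$.

\begin{lemma}\label{lm:stage}
Let $f\in\cF_{L,M}$ and $0\leq k\leq k_T$.
\begin{enumerate}
\item[(a)] Stage $k$ uses at most $CN_k$ pulls.
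\item[(b)] $\E(\hL_k-L)_+\leq C/B(\ell_k)$.
\item[(c)] If $\eps(B(\ell_k))\leq\ell_k$, then
$\P(\hL_k<\ell_k)\leq C\exp(-cD^2/\ell_k^2)$.
\item[(d)] If $\ell_k\leq L/16$, then
$\P(\hL_k<L/4)\leq C\Lambda(\ell_k)\exp(-cN_k/S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell_k$ and $N=N_k$, and note that $N\ell^2=B(\ell)\ell\geq1$.

(a) By Lemma~\ref{lm:select}(b), Step~1 uses at most $8\cdot6^dN$ pulls, and Step~2
at most $2^{Jd}\bigl(1+8\sum_j(\pi_j+2^{-jd})\bigr)$. Here $2^{Jd}\leq2^dN$ and
$\sum_j\pi_j\leq4$. Step~3 uses at most $2\sum_{j\leq J}(N2^{-j/2}+1)\leq CN$ pulls.

(b) Given $p_j$, the mean of $2^jZ_j$ is at most $L$. A deviation of size $t$ in a
given direction has probability at most $\exp(-t^2/(2\sigma_j^2))$, where
$\sigma_j^2=2^{5j/2}/N\leq2^{-j/2}\tau_j^2$. Using $e^{-y^2/2}\leq1/y$ with
$y=\ell/\sigma_j$, we get
\[
\E\bigl(2^jZ_j-\tau_j-\ell-L\bigr)_+
\leq\int_0^\infty\exp\Bigl(-\frac{t^2+\tau_j^2+\ell^2}{2\sigma_j^2}\Bigr)\mathrm{d}t
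\leq\frac{2\sigma_j^2}{\ell}\exp\bigl(-2^{j/2-1}\bigr).
\]
The sum over $j\geq0$ is at most $C/(N\ell)=C/B(\ell)$.

(c) By Lemmas~\ref{lm:grid} and~\ref{lm:select}(b), we have
$f(x^+)-f(x^-)\geq D-(2+16\xi)\ell$ except with probability $36e^{-\xi^2/2}$. As
$\sigma_0=\tau_0\leq\ell$, it follows that $\hL_k\geq D-(4+17\xi)\ell$ except with
probability $37e^{-\xi^2/2}$. If $D\geq10\ell$, take $\xi=D/(34\ell)$. Otherwise
the claim is trivial.

(d) Let $j=j^\star$, so that $L^2/\tau_j^2\geq cN/S$. If $\tau_j\geq L/16$, then
$N/S\leq C$ and the claim is trivial. Otherwise,
$N>256\cdot2^{j(d+2)}/L^2\geq2^{jd}$ by \eqref{eq:jstar}, and so $j\leq J$.

Matching the bins of level $J$ inside the two bins of a pair shows that the
estimates ranked in Step~2 satisfy the assumption of Lemma~\ref{lm:select}(a) with
$n=2^{(J-j)d}$. Note that $2^j/\sqrt n\leq\tau_j$. In units of slope, the ranking
loses at most $2\xi\tau_j$, the elimination at most $8\xi\tau_j$, and Step~3
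underestimates by at most $\xi\tau_j$, except with total probability
$(20+3^d/\pi_j)\,e^{-\xi^2/2}$. In that case,
\[
\hL_k\geq L/2-(11\xi+1)\tau_j-\ell\geq3L/8-11\xi\tau_j\,.
\]
Take $\xi=L/(88\tau_j)$ and use $1/\pi_{j^\star}\leq C\Lambda(\ell)$. \qed
\end{proof}

The next bound holds for every target and every horizon. In its last term, the cost
of mistaking $L$ for $\ell$ is multiplied by the probability of this mistake.

\begin{proposition}\label{pr:UB}
On $\cF_{L,M}$, the strategy of Figure~\ref{fig:strat} satisfies
\[
\oR_T\leq C\Bigl(B(L)+T\eps\bigl(B(L)\bigr)+\Psi\Bigr),
\]
where
\[
\Psi=\sup_{0<\ell\leq\min\{1,L\}}\ T\min\bigl\{\ell,\eps(B(\ell))\bigr\}\,
\min\Bigl\{1,\ \Lambda(\ell)\,e^{-cB(\ell)/(\ell S)}\Bigr\}.
\]
\end{proposition}

\begin{proof}
If $L<T^{-1/2}$, then $\oR_T\leq TL\leq B(L)$; so assume $L\geq T^{-1/2}$. Regrets
per round are nonnegative, so we may let the first phase run to completion and the
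second last $T$ rounds, keeping the option of bounding the true regret by $TD$. We
regard $\hL_0,\ldots,\hL_{k_T}$ as independent variables, defined whether or not
their stage is reached. The event $\{\kappa\geq k\}$ is then independent of
$\hL_k$. Put
\[
\eps_k=\eps(B(\ell_k)),\quad r_k=\P(\hL_k<L/4),\quad
\Pi=\max_{k:\,\ell_k\leq L/16}T\min\{\ell_k,\eps_k\}\,r_k\,,
\]
where indices never exceed $k_T$ and an empty maximum is $0$. By
Lemma~\ref{lm:stage}(d), $\Pi\leq C\Psi$.
\smallskip

\emph{Step 1: the budget is not too large.}
If $\hL\leq2L$, then $B(\hL)\leq2B(L)$. Otherwise, since $\ell_{k_T}\leq2L$, we have
$\hL=\hL_\kappa\geq\max\{L,\ell_\kappa\}$. As $B(\ell)/\ell$ is nonincreasing, this
gives $B(\hL)\leq B(L)+N_\kappa(\hL_\kappa-L)$. By Lemma~\ref{lm:stage}(b),
\[
\E B(\hL)\leq2B(L)+\sum_kC/\ell_k\leq2B(L)+C\sqrt T\leq CB(L)\,.
\]

\emph{Step 2: the first phase is cheap.}
Let $k_1$ be the first index with $\eps_k>\ell_k$, or $k_1=\infty$ if there is
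none. If $k_1$ is finite and $\ell_{k_1}>L/16$, then $B(L)\leq16B(\ell_{k_1})$.
Hence $\eps(B(L))\geq\eps_{k_1}/16\geq L/256$, and the bound $\oR_T\leq TL$
suffices. We exclude this case from now on.

For all $k\leq k_1$,
\begin{equation}\label{eq:reach}
\P(\kappa\geq k)\leq C\exp(-c\,t_k^2)\,,\qquad\mbox{where }t_k=D/\ell_k\,.
\end{equation}
This follows from Lemma~\ref{lm:stage}(c) at stage $k-1$ if $k\geq1$, and from
$D\leq1$ if $k=0$. Let $F=\{\kappa\geq k_1,\ \hL_{k_1}<L/4\}$, with $F$ empty if
$k_1=\infty$. On $F$ we bound the regret by $TD$. By independence and
\eqref{eq:reach},
\[
TD\,\P(F)\leq CT\ell_{k_1}r_{k_1}\leq C\Pi\,.
\]
Outside $F$ we have $\kappa\leq k_1$. Since
$N_kD=B(\ell_k)t_k\leq B(D)(t_k+t_k^{1-\theta})$, the first phase contributes
outside $F$ at most
\[
C\sum_{k\leq k_1}N_kD\,\P(\kappa\geq k)
\leq CB(D)\sum_k\bigl(t_k+t_k^{1-\theta}\bigr)e^{-ct_k^2}\leq CB(L)\,.
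\]
The last sum is bounded because $t_{k+1}=2t_k$.
\smallskip

\emph{Step 3: the budget is not too small.}
Given the first phase, the second costs at most $CB(\hL)+CT\eps(B(\hL))$ by
Lemma~\ref{lm:index}. Step~1 handles the first term. If $\hL\geq L/16$, then
$\eps(B(\hL))\leq16\,\eps(B(L))$. If $\hL<L/16$ and $F$ does not occur, then
$\kappa$ belongs to $\mathcal K=\{k<k_1:\ell_k\leq L/16\}$, and we have
$\hL_\kappa<L/4$ and $\eps(B(\hL))\leq\eps_\kappa$. It remains to bound
\[
\sum_{k\in\mathcal K}T\eps_k\,\P\bigl(\kappa=k,\ \hL_k<L/4\bigr),
\]
knowing that $T\eps_kr_k\leq\Pi$ for $k\in\mathcal K$. The indices with $r_k>1/2$
satisfy $T\eps_k\leq2\Pi$ and correspond to disjoint events, so they contribute at
most $2\Pi$. Any other index contributes at most $\Pi\,\P(\kappa\geq k)$. Its
stage, once reached, ends the phase with probability at least $1/2$. The
probabilities $\P(\kappa\geq k)$ of these indices thus add up to at most $2$, and
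the whole sum is at most $4\Pi$. \qed
\end{proof}

We can now state the main result. Let $T_1=\min\{\rho S,\ \rho^{d+2}/L_0^2\}$, and
note that $T_1=T_0$ when $L^3\leq M$.

\begin{theorem}\label{th:main}
For every $\eta\in(0,1]$, there are $\gamma\in(0,1]$ and $C_\eta$, depending only
on $d$ and $\eta$, with the following property. Fix $L_0\in[0,1]$ and use the target
\[
B(\ell)=\max\Bigl\{\sqrt T,\ \gamma\,V\bigl(T,\max\{\ell,L_0\}\bigr)\Bigr\}.
\]
Then, for all $M\geq L>0$ with $L\geq L_0$, the strategy of Figure~\ref{fig:strat}
satisfies
\begin{equation}\label{eq:main}
\sup_{\cF_{L,M}}\oR_T\leq\eta\,L^{d/(d+2)}\,T^{(d+1)/(d+2)}
\qquad\mbox{whenever }T\geq C_\eta T_0\,.
\end{equation}
Restarted with the horizons $1,2,4,\ldots$, it needs no knowledge of $T$ and
satisfies, for all $T\geq1$,
\begin{equation}\label{eq:any}
\sup_{\cF_{L,M}}\oR_T\leq\eta\,V\bigl(\max\{T,C_\eta T_1\},L\bigr)
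\leq\max\left\{C_\eta\frac{\rho^{\,d+2-1/(d+2)}}L,\ \eta\,V(T,L)\right\}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{th:LB} matches \eqref{eq:main} for each of the three terms of $T_0$.
It matches the burn-in time in \eqref{eq:any} when $L^3\leq M$. We do not claim
that $T_1$ is optimal for an unknown horizon when $L^3$ is much larger than $M$.
\end{remark}

\begin{proof}
Primed constants depend on $d$ and $\gamma$. Let $T_*$ be any finite one of the
three terms in \eqref{eq:T0}, let $q=T_*/T$, and write $V=V(T,L)$. With
$a=(d+1/2)/(d+2)>\theta$, define
\[
g(t)=\max\{t^{\theta/2},t^a\}\qquad\mbox{and}\qquad
h(t)=\max\{t^{\theta/(2d+4)},t^a\}\geq g(t)\,.
\]
We claim that
\begin{equation}\label{eq:claim}
\oR_T\leq V\bigl(C\gamma+C'h(q)\bigr)
\end{equation}
for all $T$ if $T_*$ is one of the first two terms, and for $q\leq c'$ if it is the
third.

We apply Proposition~\ref{pr:UB}. We have
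$m_B(\ell)\geq c'\max\{m_\ell,m_{L_0}\}$ and $m_L=\rho\,(T/S)^{1/(d+2)}$. Also
$S\leq CT_*$, because $\rho\geq1$, $L\geq L_0$ and $S\geq64^{-2}$. Using
$\sqrt T=Vm_L^{-d/2}$ and \eqref{eq:eps}, we get
\[
B(L)+T\eps(B(L))\leq V\Bigl(\gamma+(S/T)^{\theta/2}+C'(S/T)^{\theta/(d+2)}\Bigr)
\leq V\bigl(\gamma+C'h(q)\bigr).
\]
To bound $\Psi$, fix $\ell\leq\min\{1,L\}$ and put $t=\rho/m_B(\ell)$ and
$z=B(\ell)/(\ell S)$. By \eqref{eq:eps}, the term of $\Psi$ indexed by $\ell$ is at
most
\[
V\,t^\theta(1+\ln^2t)\,e^{-cz}\leq CV\,g(t)\,e^{-cz}.
\]
Since $z\geq\gamma T/(m_\ell S)$, we have $t\leq C'z\rho S/T$. The function $g$ is
increasing and submultiplicative. We distinguish three cases.
\begin{itemize}
\item If $T_*=\rho S$, then $t\leq C'zq$. Hence
$g(t)e^{-cz}\leq C'g(q)g(z)e^{-cz}\leq C'h(q)$.
\item If $T_*=\rho^{d+2}/L_0^2$, then $t\leq C'\rho/m_{L_0}=C'q^{1/(d+2)}$. Hence
$g(t)\leq C'h(q)$.
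\item Let $T_*=(S\lambda)^{(d+2)/(d+1)}$, where $\lambda=\ln(e+L^2/\rho)$. Then
$\rho S/T_*\leq(L^2/\rho)^{1/(d+1)}\leq e^\lambda$, so $t\leq C'zqe^\lambda$. As
$\ell\leq1$,
\[
z\geq\gamma\,T^{(d+1)/(d+2)}/S=\gamma\lambda\,q^{-(d+1)/(d+2)},
\]
and thus $cz/2\geq\lambda$ for $q\leq c'$. Hence
$g(t)e^{-cz}\leq C'g(q)g(z)e^{-cz/2}\leq C'h(q)$.
\end{itemize}
This proves \eqref{eq:claim}. To get \eqref{eq:main}, take $T_*=T_0$, choose
$\gamma$ with $C\gamma\leq\eta/2$, and then choose $C_\eta$ large enough.

For the restarted strategy, sum \eqref{eq:claim} with $T_*=T_1$ over the horizons
$2^i\leq T$. As $a<(d+1)/(d+2)$, the terms grow geometrically with $i$. The sum is
therefore at most $V(T,L)\bigl(C\gamma+C'h(T_1/T)\bigr)$, with larger constants.
After decreasing $\gamma$ and increasing $C_\eta$, this is at most $\eta V(T,L)$
for all real $T\geq C_\eta T_1$. It also increases with $T$, which gives the first
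inequality in \eqref{eq:any}. The second follows from
$V(\rho S,L)=\rho^{\,d+2-1/(d+2)}/L$. \qed
\end{proof}

We finally return to bounds of the form \eqref{eq:bsy}.

\begin{corollary}\label{cor:exp}
Let $\beta=d+3/2-1/(d+2)$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1]$, one strategy ensures, for all $T$ and all
$M\geq L\geq1$,
\[
\sup_{\cF_{L,M}}\oR_T\leq
\max\bigl\{C_\eta(M/L)^\beta,\ \eta\,L^{d/(d+2)}T^{(d+1)/(d+2)}\bigr\}.
\]
\item[(b)] No such bound holds with an exponent $\beta'<\beta$, whatever the two
constants, even if $T$ is known.
\item[(c)] No bound $\max\{\chi(M/L),\,A'V(T,L)\}$, with a finite function $\chi$
and a constant $A'$, holds for all $T$ and all $M\geq L>0$.
\end{enumerate}
\end{corollary}

By (c), the $o(1)$ term in \eqref{eq:bsy} cannot be uniform over small $L$, although
it is stated in \cite{BSY11} as a function of $T$ and $d$ alone.

\begin{proof}
(a) Use \eqref{eq:any} with $L_0=1$. We have
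$V(T_1,L)=\min\{\rho^{\beta+1/2}/L,\ L^\theta\rho^{d+1}\}$. The first term is at
most $\rho^\beta$ if $L\geq\sqrt\rho$, and the second if $L\leq\sqrt\rho$.

(b) Suppose that $\oR_T\leq A'\max\{\rho^{\beta'},V(T,L)\}$, where we may assume
$A'\geq1$ and $\beta'\geq0$. Then \eqref{eq:easy} holds with $L_0=1$ and
$A=A'\rho_0^{\beta'}$. Take $L=\sqrt\rho$, so that $T_0=\rho^{d+2}$, and
$T=\lfloor T_0/C_A\rfloor$. For large $\rho$, Theorem~\ref{th:LB} forces
$A'\rho^{\beta'}>AV(T,L)$, and the right-hand side is of order $\rho^\beta$.

(c) Such a bound implies \eqref{eq:easy} with $L_0=0$ and
$A=\max\{1,A',\chi(\rho_0)\}$. Indeed, $V(T,\ell)\geq1$ if $T\ell^2\geq1$, and
$T\ell\leq V(T,\ell)$ otherwise. Fix $\rho=C_A$, take $T=\lfloor T_0/C_A\rfloor$
and let $L\to0$. Theorem~\ref{th:LB} gives $\chi(\rho)>AV(T,L)\geq\sqrt T$, which
tends to infinity. \qed
\end{proof}

\begin{remark}\label{rk:fast}
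For fixed $M$, the optimal exponent of $T$ is $(d+2)/(d+4)$; see \cite{LWS21}.
Proposition~\ref{pr:UB} approaches it while keeping $M$ out of the leading term.
Take $d/(d+4)<p\leq\theta$ and $B(\ell)=\sqrt T\max\{1,T\ell^2\}^{p/2}$. For
$n=TL^2\geq1$,
\[
\frac{T\eps(B(L))}{B(L)}\leq\rho^\theta n^{\frac{d-p(d+4)}{2d+4}}
\quad\mbox{and}\quad
\frac{\Psi}{B(L)}\leq\sqrt n\,\bigl(1+\ln^2(\rho n)\bigr)\,e^{-c\sqrt n/\rho^{d+2}}.
\]
So the regret is $O\bigl(L^pT^{(1+p)/2}\bigr)$ once $TL^2$ exceeds a suitable power
of $\rho$. For an arbitrary target, Proposition~\ref{pr:LB} below shows that a
strategy meeting $B$ on the classes $\cF_{\ell,\rho_0\ell}$ must pay the term
$\Psi$, up to an additive $B(L)$, the factor $\Lambda$, and the values of the
constants, including the one in the exponential.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{th:LB}}

We start with the counterpart of Proposition~\ref{pr:UB}.

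\begin{proposition}\label{pr:LB}
There are constants $\rho_0\geq1$, $c$ and $C$, depending only on $d$, such that
the following holds for $M\geq C\max\{L,L^2\}$, $0<\ell\leq\min\{1,L\}$ and $b>0$.
If a strategy has regret at most $b$ on $\cF_{\ell,\rho_0\ell}$, then
\[
\sup_{\cF_{L,M}}\oR_T\geq c\,T\min\{\ell,\eps(b)\}\,e^{-Cb/(\ell S)}-b\,.
\]
\end{proposition}

\begin{proof}
All rewards are Bernoulli. Fix a smooth nondecreasing function $\psi$ equal to $0$
on $(-\infty,0]$ and to $1$ on $[1/5,\infty)$. Let $a=\max\psi'\geq5$ and
$\rho_0=\max|\psi''|/a\geq 1$. Set $u=c_0\min\{\ell,\eps(b)\}$ for a small constant
$c_0\leq\min\{1/a,1/10\}$, and define
\[
f_0(x)=\frac12-\frac\ell a\,\psi\Bigl(\frac25-x_1\Bigr)
+u\,\psi\Bigl(x_1-\frac35\Bigr).
\]
Then $f_0\in\cF_{\ell,\rho_0\ell}$, with maximum $1/2+u$. It is constant on the
\emph{valley} $\{x_1\leq1/5\}$, where the gap to the maximum is at least $\ell/a$.
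It is also constant on the \emph{plateau} $\{2/5\leq x_1\leq3/5\}$, where the gap
is $u$. Under $f_0$, the expected numbers of pulls in these two regions are thus at
most $ab/\ell$ and $b/u$.

Fix a smooth $\varphi\geq0$ supported in $(0,1)^d$, with Lipschitz constant exactly
$1$, maximum $h_0$ and Hessian bound $H$. For a cube $Q=y+[0,w]^d$, let
$\varphi_Q(x)=w\varphi((x-y)/w)$. This function has Lipschitz constant $1$, maximum
$h_0w$ and Hessian bound $H/w$. Put
\[
w=\frac H\rho\qquad\mbox{and}\qquad
w'=\max\left\{\frac{2u}{h_0L},\ \sqrt{\frac{2uH}{h_0M}}\right\}.
\]
The assumption on $M$ gives $w\leq1/5$, $Lh_0w\leq1/10$ and $\rho_0\ell\leq M$.
Since $u\leq c_0L\leq c_0M$, we also have $w'\leq1/5$ for $c_0$ small enough.

The valley contains at least $(10w)^{-d}$ cubes of side $w$ with disjoint
interiors. Let $Q$ be one whose interior has the fewest expected pulls under $f_0$.
Choose $Q'$ of side $w'$ in the plateau in the same way, and set
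\[
f_1=f_0-L\,\varphi_Q+\frac{2u}{h_0w'}\,\varphi_{Q'}\,.
\]
The gradients of the three terms have disjoint supports. The second term has
Lipschitz constant exactly $L$, the other two at most $L$, and all three have
Hessian bound at most $M$. Hence $f_1\in\cF_{L,M}$. Its maximum is $1/2+2u$, and
both $f_0$ and $f_1$ take values in $[0.2,0.7]$.

Let $\P_0$ and $\P_1$ be the laws of the history under $f_0$ and $f_1$. For means
$p,p'$ in this range, the Bernoulli divergence is at most $7(p-p')^2$. By the chain
rule,
\begin{align*}
\mathrm{KL}(\P_0,\P_1)&\leq7\,\E_0\sum_{t=1}^T\bigl(f_0(I_t)-f_1(I_t)\bigr)^2\\
&\leq C\,\frac b\ell\,w^d(Lw)^2+C\,\frac bu\,(w')^du^2
\ \leq\ \frac{Cb}{\ell S}+C\,.
\end{align*}
In the last step we used $u\leq\eps(b)$, which gives $bu\,(u/L)^d\leq1$ and
$bu\,(u/M)^{d/2}\leq1$.

Let $E$ be the event that at least $T/2$ pulls fall in the plateau. The regret is
at least $(uT/2)\,\P_0(E)$ under $f_0$, and at least $(uT/2)\,\P_1(E^c)$ under
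$f_1$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS20} states that
$\P_0(E)+\P_1(E^c)\geq\frac12\exp\bigl(-\mathrm{KL}(\P_0,\P_1)\bigr)$. As the
regret under $f_0$ is at most $b$, the claim follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:LB}]
Write $K=C_A$. Suppose that a strategy satisfies \eqref{eq:easy} and has regret at
most $AV(T,L)$ on $\cF_{L,M}$. For a positive $\ell\in[L_0,\min\{1,L\}]$, apply
Proposition~\ref{pr:LB} with $b=AV(T,\ell)\leq AV(T,L)$. Dividing by $V(T,L)$ and
using \eqref{eq:eps}, we obtain
\begin{equation}\label{eq:contra}
\Gamma\,e^{-CAz}\leq CA^2,
\end{equation}
where
\[
z=\frac T{m_\ell S}\qquad\mbox{and}\qquad
\Gamma=\min\left\{\frac{\ell\,m_L}L,\ \Bigl(\frac L\ell\Bigr)^{\theta/(d+1)},\
\Bigl(\frac\rho{m_\ell}\Bigr)^\theta\right\}.
\]
We choose $\ell$ so that \eqref{eq:contra} fails when $K$ is large.
\smallskip

\emph{Case 1: $T^{(d+1)/(d+2)}\leq S$.}
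Let $\delta=1/(3d+6)$. Define $\ell'\leq1$ by $m_{\ell'}=T/S$, put
$\ell''=K^\delta L/m_L$, and take $\ell=\max\{L_0,\ell',\ell''\}$. The assumptions
on $T$ give
\[
K\max\{1,L^{d+2}\}\leq m_L^{d+2}\leq\rho^{d+3}/K\,.
\]
We examine the three candidates for $\ell$.
\begin{itemize}
\item We have $L_0\leq L/K$ and $m_{L_0}^{d+2}=TL_0^2\leq\rho^{d+2}/K$.
\item We have $m_{\ell'}\leq\rho/K$. Since $(d+1)(d+3)\leq(d+2)^2$, we also have
$(\ell'/L)^{2/(d+2)}=m_{\ell'}/m_L=m_L^{d+1}/\rho^{d+2}\leq K^{-2/3}$.
\item We have $\ell''\leq K^{-2\delta}\min\{1,L\}$ and
$m_{\ell''}^{d+2}=K^{2\delta}m_L^d\leq K^{-\delta}\rho^{d+2}$.
\end{itemize}
So $\ell$ is admissible, and both $L/\ell$ and $\rho/m_\ell$ are at least $K^c$.
Moreover, $\ell\geq\ell''$ gives $\ell m_L/L\geq K^\delta$, and $\ell\geq\ell'$
gives $z\leq1$. Thus $\Gamma e^{-CAz}\geq K^ce^{-CA}$, which contradicts
\eqref{eq:contra} for large $K$.
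\smallskip

\emph{Case 2: $T^{(d+1)/(d+2)}>S$.}
Take $\ell=1$ and put $y=L^2/\rho$. The third term of $T_0$ gives
\[
1<z=T^{(d+1)/(d+2)}/S\leq K^{-2/3}\ln(e+y)\,.
\]
Hence $y\geq\exp(K^{2/3})-e$. For large $K$, we get $L\geq\sqrt y\geq1$, so
$\ell=1$ is admissible. Since $S=\rho^{d+1}/y$, we have
$(\rho/m_1)^{d+1}=y/z\geq y/\ln(e+y)$. Since $\rho\geq L$, we have $S\geq L^d$, and
therefore
\[
(m_L/L)^{d+2}=T/L^d\geq S^{(d+2)/(d+1)}/L^d\geq L^{d/(d+1)}\geq y^{1/4}.
\]
Altogether $\Gamma\geq y^c$, while $e^{-CAz}\geq(e+y)^{-CAK^{-2/3}}$. For large
$K$, the product is at least $y^{c/2}$, which again contradicts \eqref{eq:contra}.
\qed
\end{proof}

\end{document}
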